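# On global adaptive estimation when the domain of analyticity is unknown

Claude

*Autonomous unpublished manuscript*

A periodic signal is observed in Gaussian white noise and has a bounded analytic continuation outside a singular set of capacity at most $c$. For a given singular set, the minimax mean integrated squared error is asymptotically at most $c\ln(n)/n$, and for strips of unknown width this bound is known to be attainable adaptively. We find the sharp minimax risk when the shape of the singular set is unknown. If the set avoids a strip whose own minimax constant is $1/\gamma$, then $c$ is replaced by the harmonic mean of $c$ and $1/\gamma$. Without this restriction the rate is lost, and the risk is equivalent to $(c/4)\ln^2(n)/n$. More generally, we obtain the sharp risk for singular sets with at most $m$ components, uniformly in $m$. A connected set costs nothing if and only if $c\ge 2.51\ldots$, and each further component costs $2\ln(n)/n$ until $m$ reaches the order $\ln(n)$. A penalized rational least squares estimator attains this risk without knowing $c$ or $m$.

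*Keywords:* adaptation; analytic functions; capacity; efficiency; mean integrated squared error; rational approximation

## 1. Introduction

Analytic functions are among the few nonparametric classes whose minimax risks are known together with their constants. Suppose that a periodic signal continues into a strip, so that its Fourier coefficients decrease like $e^{-\gamma j}$. Then the pointwise and global minimax risks are both equivalent to $\gamma^{-1}\ln(n)/n$ (Efromovich 1998; see also Golubev *et al.* 1996). Efromovich (1998) asked what is lost if the statistician is not told the set to which the signal can be continued. For strips, he showed that the pointwise constant is lost, while the estimator of Efromovich and Pinsker (1984) keeps the global constant. Later adaptive results also treat families described by a few parameters (Lepski and Levit 1998; Artiles and Levit 2003). Rates for a given general domain were found by Ibragimov (2001).

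The natural domain of an analytic function, however, is seldom a strip. Approximation theory measures a general domain by a capacity (Erokhin 1968; Widom 1972; Bandtlow and Nivoche 2022). This can be much smaller than the constant $1/\gamma$ of the widest strip inside the domain. But the bases that exploit the gain depend on the domain, and the approximation theorems treat one domain at a time. To our knowledge, the minimax risk for a domain of unknown shape has not been determined, even in order.

We solve this problem for the global risk. The table summarizes the results for singular sets of capacity at most $c$. The function $\psi(c)\ge\max(c,2)$ is defined in (2.3).

| Information about the singular set | Asymptotics of $n\times$ minimax risk |
|---|---|
| It is given (worst case) | $c\ln n$ |
| It avoids a strip and has boundedly many components | $c\ln n$ |
| It avoids a strip with constant $1/\gamma>c$ | $\dfrac{2c}{1+c\gamma}\ln n$ |
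| It has at most $m=o(\ln n)$ components | $[\psi(c)+2(m-1)]\ln n$ |
| None | $\dfrac c4\ln^2 n$ |

Thus global adaptation to the domain may be free, may cost a constant, or may cost a logarithmic factor.

Several ingredients are borrowed. Placing the poles of a rational approximant according to an equilibrium measure is classical (Walsh 1965). Our estimator is a model selection rule in the sense of Birgé and Massart (2001), and its penalty involves the chi-squared threshold familiar from block thresholding (Cai 1999). The price $2\ln N$ for locating a spike among $N$ positions comes from sparse estimation (Donoho and Johnstone 1994). The harmonic mean was suggested by the homogenization of perforated domains (Cioranescu and Murat 1997).

Section 2 defines the classes and the estimator. Section 3 treats domains that contain a strip, and Section 4 treats arbitrary domains. The proofs are in the Appendix.

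## 2. Statistical framework and notation

We observe

$$dY_n(t)=f(t)\,dt+n^{-1/2}dW(t),\qquad 0\le t\le1, \tag{2.1}$$

where $W$ is a standard Brownian motion. Write $L=\ln n$, let $\|\cdot\|$ be the norm of $L_2[0,1]$, and set

$$R_n(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathrm E_f\|\tilde f-f\|^2 .$$

We identify $t$ with the point $z=e^{2\pi it}$ of the unit circle $\mathbb T$. In the open unit disc $\mathbb D$ put

$$b_a(z)=\frac{z-a}{1-\bar az},\qquad g(z,a)=-\ln|b_a(z)|,\qquad d(z,a)=\ln\frac{1+|b_a(z)|}{1-|b_a(z)|}.$$

Thus $g$ is the Green function and $d$ is the hyperbolic distance. Distances, diameters and radii in $\mathbb D$ refer to $d$ unless stated otherwise. The *depth* of $a$ is $h(a)=d(0,a)$.

Let $S\subset\mathbb D$ be compact, and let $S^*$ be its reflection in $\mathbb T$. Fix $M>0$. The class $A(S,M)$ consists of the real functions on $\mathbb T$ that have a holomorphic extension, bounded by $M$, to the complement of $S\cup S^*$ in the Riemann sphere. The *capacity* $\operatorname{cap}(S)$ is the largest mass of a measure $\mu$ on $S$ with $\int g(\cdot,w)\,d\mu(w)\le1$.

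The disc $S_\gamma=\{|z|\le e^{-\gamma}\}$ corresponds to a strip in the variable $t$. Its capacity is $1/\gamma$.

For $c>0$ and $1\le m\le\infty$, let $\mathcal F(c,m)$ be the union of the classes $A(S,M)$ over all $S$ that have capacity at most $c$ and at most $m$ connected components. The value $m=\infty$ imposes no restriction on the components. The class $\mathcal F_\gamma(c,m)$ is defined in the same way, with the extra requirement $S\subset S_\gamma$.

Let $J(\lambda)=-\ln(1-\lambda)-\lambda$. For $D,H\ge0$ set

$$\Lambda(D,H)=\inf_{0<\lambda<1}\frac{2H+DJ(\lambda)}{\lambda},\qquad \tau(D,H)=\max\{D,\Lambda(D,H)\}. \tag{2.2}$$

Also define

$$\psi(c)=\max\{c,\,2/\lambda_c\},\qquad\text{where } J(\lambda_c)=2/c. \tag{2.3}$$

Since $J(\lambda)/\lambda$ increases, $\psi(c)=c$ exactly when $c\ge c_*$. Here $c_*=2.51\ldots$ is the root of $1-e^{-4/c}=2/c$.

We now describe the estimator. Let $P\subset\mathbb D$ be a finite multiset with $|P|$ elements, of which $Z(P)$ are distinct. Put $B_P=\prod_{a\in P}b_a$ and

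$$V_P=\Big\{\operatorname{Re}\frac{z\,p(z)}{\prod_{a\in P}(1-\bar az)}:\ p\text{ is a complex polynomial},\ \deg p<|P|\Big\}.$$

This is a space of real rational functions on $\mathbb T$ with mean zero. Its dimension is $D(P)=2|P|$. Let $\hat f_P=\sum_i\phi_i\int\phi_i\,dY_n$, where $\{\phi_i\}$ is an orthonormal basis of $V_P$.

Join two points of $P$ if their distance is at most $\sqrt L$, and call the connected pieces the *clusters* of $P$. For a cluster $Q$ put

$$H(Q)=\min_{a\in Q}h(a)+L^{3/4}Z(Q).$$

Summing over the clusters of $P$, define

$$T(P)=\sum_Q\tau(D(Q),H(Q)).$$

Fix a maximal $1/L$-separated set $\mathcal N_n\subset\mathbb D$. Let $\mathcal P_n$ be the family of multisets of at most $L^3$ points of $\mathcal N_n$, all of depth at most $2L$. The estimator is

$$\hat f_n=\int_0^1dY_n+\hat f_{\hat P},\qquad \hat P=\arg\min_{P\in\mathcal P_n}\{-n\|\hat f_P\|^2+D(P)+T(P)\}. \tag{2.4}$$

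It depends only on $n$ and the data.

Generic constants $C$ and sequences $o(1)$ may depend on $c,\gamma,M$ and on auxiliary parameters that are held fixed. They never depend on $m$, $S$ or $f$. Constants denoted by $C_0$ depend on $c$ and $\gamma$ only.

## 3. Domains that contain a strip

The benchmark for adaptation is the risk of a statistician who knows $S$. Lemma A.1 shows that

$$\sup_{\operatorname{cap}(S)\le c}R_n(A(S,M))=c\,\ln(n)\,n^{-1}[1+o(1)]. \tag{3.1}$$

The supremum is over all compact sets, and it is asymptotically attained by $S_{1/c}$. Any excess over (3.1) is therefore caused by ignorance of $S$ alone.

There is no excess if the singular set avoids a strip and has boundedly many components.

**Theorem 3.1.** *Let $0<c\le1/\gamma$, and let $m<\infty$ be fixed. Then*

$$R_n(\mathcal F_\gamma(c,m))=c\,\ln(n)\,n^{-1}[1+o(1)], \tag{3.2}$$

*and the estimator $\hat f_n$ attains this risk.*

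This covers all curvilinear strips, that is, all connected sets $S$ containing the origin. Indeed, by Lemma A.4(a), those of capacity at most $c$ lie in a common disc $S_\gamma$.

Every fixed $S$ is contained in a finite union of discs of almost the same capacity. Hence the risk of $\hat f_n$ on $A(S,M)$ is at most $[\operatorname{cap}(S)+o(1)]\ln(n)/n$ for each fixed $S$. The remaining theorems show that no estimator achieves this uniformly in $S$.

**Theorem 3.2.** *Let $0<c<1/\gamma$. Then*

$$R_n(\mathcal F_\gamma(c,\infty))=\frac{2c}{1+c\gamma}\,\ln(n)\,n^{-1}[1+o(1)]. \tag{3.3}$$

The global constant is thus lost even when all singularities stay a fixed distance from the real axis. The least favourable sets have of the order of $\ln n$ tiny components, and their positions act as additional parameters. The estimator that we construct for (3.3) uses $c$, $\gamma$ and $M$.

## 4. Union of all domains of a given capacity

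The singular set may now approach $\mathbb T$, so it must be located as well as fitted.

**Theorem 4.1.** *Let $c>0$ and $\bar m=\min\{m,\tfrac c4\ln n\}$. Uniformly in $1\le m\le\infty$,*

$$R_n(\mathcal F(c,m))=\Big\{\psi(c)-2+2\bar m\Big(1-\frac{2\bar m}{c\ln n}\Big)\Big\}\frac{\ln n}{n}\,[1+o(1)]. \tag{4.1}$$

*The maximal risk of $\hat f_n$ on $\mathcal F(c,m)$ satisfies the same relation, for every $c$ and $M$.*

In particular,

$$R_n(\mathcal F(c,m))\sim[\psi(c)+2(m-1)]\frac{\ln n}{n}\quad\text{if } m=o(\ln n),$$

$$R_n(\mathcal F(c,\infty))\sim\frac c4\,\frac{\ln^2n}{n}.$$

Comparison with (3.1) shows that, for fixed $m$, the constant of a known domain survives if and only if $m=1$ and $c\ge c_*$. For unrestricted domains the risk is multiplied by $\frac14\ln n$, whatever the capacity. In that case the least favourable set consists of about $\frac c4\ln n$ discs at Euclidean distance about $n^{-1/2}$ from $\mathbb T$.

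## Appendix

Throughout, $n$ is sufficiently large. The mean of $f$ is estimated at cost $1/n$, so in $L_2$ arguments we regard functions modulo constants. We first list the standard facts that are used.

*Potential theory* (Fukushima *et al.* 1994; Ransford 1995; Saff and Totik 1997). Capacity is monotone, subadditive, outer regular and invariant under the maps $b_a$. Every measure $\nu$ on $S$ satisfies

$$\nu(S)^2\le\operatorname{cap}(S)\iint g\,d\nu\,d\nu .$$

The maximum defining $\operatorname{cap}(S)$ is attained by the equilibrium measure $\mu_S$. Its potential $u_S=\int g(\cdot,w)\,d\mu_S(w)$ is superharmonic and lies in $[0,1]$. It equals 1 quasi-everywhere on $S$, and everywhere on each component that is not a single point.

The two-constants theorem states that $v\le u_S$ whenever $v\le1$ is subharmonic in $\mathbb D\setminus S$ with non-positive boundary values on $\mathbb T$.

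On $W_0^{1,2}(\mathbb D)$ put $[v,w]=(2\pi)^{-1}\int\nabla v\cdot\nabla w$. Then $[v,u_S]=\int v\,d\mu_S$. Moreover, $\operatorname{cap}(S)=[u_S,u_S]$ is the minimum of $[v,v]$ over all $v$ with $v\ge1$ quasi-everywhere on $S$.

*Hyperbolic geometry.* We have $g=\ell(d)$, where $\ell(s)=-\ln\tanh(s/2)$, and

$$\cosh\frac{d(a,w)}2=\frac{|1-\bar aw|}{\sqrt{(1-|a|^2)(1-|w|^2)}},\qquad e^{-h(a)}\le1-|a|^2\le4e^{-h(a)}. \tag{5.1}$$

For $\rho\le1$, a $\rho$-separated set has at most $C\rho^{-2}e^r$ points in a disc of radius $r$, and at most $C$ points in a disc of radius $5\rho$. Here $C$ is absolute.

*Rational functions* (Walsh 1965). The map $F\mapsto\sqrt2\operatorname{Re}(zF)$ is a real isometry of the Hardy space $\mathcal H$ onto the real functions of mean zero. It maps $\mathcal H\ominus B_P\mathcal H$ onto $V_P$. By duality,

$$\operatorname{dist}(f,V_P)\le\sup_\varphi\Big|\oint_{\mathbb T}fB_P\varphi\,dz\Big|, \tag{5.2}$$

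where $\varphi$ runs over the polynomials with $\|\varphi\|\le1$. These satisfy $|\varphi(z)|\le e^{h(z)/2}$.

Let $e_a(z)=\sqrt{1-|a|^2}/(1-\bar az)$. For $P=\{a_1,a_2,\ldots\}$, the functions $e_{a_j}\prod_{i<j}b_{a_i}$ form an orthonormal basis of $\mathcal H\ominus B_P\mathcal H$. Their moduli on $\mathbb T$ are $|e_{a_j}|$. We have

$$\int_0^1|e_a||e_w|\,dt\le C[1+d(a,w)]e^{-d(a,w)/2}, \tag{5.3}$$

because the integral is Möbius invariant and the bound is elementary for $a=0$.

*Gaussian estimates.* The Chernoff bound gives $\mathrm P\{\chi^2_D\ge D+\Lambda(D,H)\}\le e^{-H}$. Also,

$$\mathrm P\{|\chi_D^2-D|>2\sqrt{Dx}+2x\}\le2e^{-x}$$

(Laurent and Massart 2000). For a $D$-dimensional normal mean with unit noise and the uniform prior on $[-L,L]^D$, the Bayes risk is $D[1+o(1)]$ (Pinsker 1980). We call this the *cube bound*.

**Lemma A.1.** *If $\operatorname{cap}(S)\le c$, then $nR_n(A(S,M))\le cL+1+16M^2$. Moreover, $nR_n(A(S_{1/c},M))\ge cL[1+o(1)]$.*

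**Proof.** If $\operatorname{cap}(S)=0$, the class consists of constants. Otherwise let $p(t)>0$ be the inner normal derivative of $u_S$ at $e^{2\pi it}$. Then $\int_0^1p=\operatorname{cap}(S)$. Choose $k=\lceil cL\rceil$ nodes $t_j$ that divide the circle into arcs with equal integrals of $p$.

Suppose that $f\in A(S,M)$ vanishes at the nodes and that $s=\max_{\mathbb T}|f|>0$. Let $G(\zeta)=\ln|\zeta+\sqrt{\zeta^2-1}|$ be the Green function of the complement of $[-1,1]$. The two-constants theorem gives $G(f/s)\le\ln(3M/s)\,u_S$. Taking normal derivatives, as in Baran (1992), we obtain

$$\Big|\frac d{dt}\arcsin\frac{f(t)}s\Big|\le2\pi\ln(3M/s)\,p(t)\qquad\text{wherever }|f(t)|<s.$$

On an arc where $|f|$ reaches $s$, the left-hand side integrates to at least $\pi$. Hence $s\le3Me^{-k/(2c)}\le3Mn^{-1/2}$.

By the Hahn–Banach theorem, for each $t$ there are numbers $l_j(t)$ such that

$$\Big|f(t)-\sum_jl_j(t)f(t_j)\Big|\le3Mn^{-1/2}\qquad\text{for all } f\in A(S,M).$$

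The class is equicontinuous, so the $l_j$ can be taken to be step functions if 3 is replaced by 4. The projection estimator on their span gives the upper bound.

For any $\epsilon>0$, the class $A(S_{1/c},M)$ contains all trigonometric polynomials of degree at most $(1-\epsilon)cL/2$ with coefficients bounded by $Ln^{-1/2}$. As in Efromovich (1998), the cube bound gives the lower bound. □

**Lemma A.2.** *The function $\tau$ is non-decreasing in each argument and homogeneous of degree one. Furthermore:*

(a) *For $D>0$, $\Lambda(D,H)$ is the root $x\ge0$ of $x-D\ln(1+x/D)=2H$.*

(b) $\tau(D,H+x)\le\tau(D,H)+2\sqrt{Dx}+2x$. *In particular, $\tau(D,H)\le D+2\sqrt{DH}+2H$.*

(c) *The supremum of $\tau(c(1-\alpha),\alpha)$, over either $0\le\alpha\le1$ or $0<\alpha<1$, equals $\psi(c)$.*

(d) *The function $\psi$ is non-decreasing, $\psi(c)/c$ is non-increasing, and*

$$\sum_{j=1}^k\psi(c_j)\le\psi\Big(\sum_{j=1}^kc_j\Big)+2(k-1).$$

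**Proof.** The first assertion is clear from (2.2). Part (a) follows from

$$\sup_\lambda\{\lambda x-DJ(\lambda)\}=x-D\ln(1+x/D),$$

where the maximizer is $\lambda=x/(D+x)$.

The inequality $J(\lambda)\le\lambda^2/[2(1-\lambda)]$ gives $\Lambda(D,x)\le2\sqrt{Dx}+2x$. The function $\Lambda(D,\cdot)$ is concave and vanishes at zero, so it is subadditive. This proves (b).

Taking $\lambda=\lambda_c$ in (2.2) gives the upper bound in (c). The value $c$ is approached as $\alpha\to0$. Now take

$$1-\alpha=(1-\lambda_c)J(\lambda_c)/\lambda_c^2\in(0,\tfrac12],\qquad D=c(1-\alpha),\qquad x=2/\lambda_c.$$

Then $x/(D+x)=\lambda_c$ and $\lambda_cx-DJ(\lambda_c)=2\alpha$. Thus $\Lambda(D,\alpha)=2/\lambda_c$, which completes (c).

The monotonicity statements in (d) hold because $\lambda_c$ decreases in $c$, while $c\lambda_c=2\lambda_c/J(\lambda_c)$ increases. For the inequality it suffices to show that $[\psi(c)-2]/c$ is non-decreasing. This is clear for $c\ge c_*$. For $c\le c_*$ the ratio equals $(1/\lambda-1)J(\lambda)$ at $\lambda=\lambda_c$. Its derivative in $\lambda$ is $1-J(\lambda)/\lambda^2$, which is negative because $J(\lambda)\ge\lambda$ in this range. □

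The next lemma is an oracle inequality with leading constant one.

**Lemma A.3.** *If $P_0\in\mathcal P_n$ and $\operatorname{dist}(f,V_{P_0})\le L^{-3}n^{-1/2}$, then*

$$n\,\mathrm E_f\|\hat f_n-f\|^2\le(1+CL^{-1/8})\,T(P_0)+CL^{3/4}.$$

**Proof.** Write the data as $X=\theta+\xi$, where $\theta=\sqrt nf$ and $\xi$ is standard white noise. Let $\Pi_P$ be the projection on $V_P$, and let $r_P=\theta-\Pi_P\theta$. The normalized loss of $\hat f_P$ is $\|r_P\|^2+\|\Pi_P\xi\|^2$. Up to a term that does not depend on $P$, the criterion in (2.4) is

$$\operatorname{crit}(P)=\|r_P\|^2+2\langle r_P,\xi\rangle-\{\|\Pi_P\xi\|^2-D(P)\}+T(P). \tag{5.4}$$

*A crude bound.* Let $\Xi$ be the largest of the variables $\|\Pi_P\xi\|$ and $|\langle r_P,\xi\rangle|/\|r_P\|$ over $P\in\mathcal P_n$, with $0/0=0$. Since $\ln|\mathcal P_n|\le CL^4$, we have $\mathrm P(\Xi>CL^2+x)\le e^{-x^2/2}$. Also $T(P)\le CL^4$ on $\mathcal P_n$. Thus $\operatorname{crit}(\hat P)\le\operatorname{crit}(P_0)$ implies

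$$\|r_{\hat P}\|\le C(\Xi+L^2).$$

By the Cauchy–Schwarz inequality, events of probability $O(e^{-\sqrt L})$ contribute $o(1)$ to the normalized risk. We discard such events. In particular, we assume that $\Xi+\|r_{\hat P}\|\le CL^2$.

*Every selected cluster is close to $P_0$.* Starting from a shallowest point, list the distinct points of a cluster so that each is within $\sqrt L$ of an earlier one. The number of possible clusters with a given shallowest point and $Z$ distinct points is then at most

$$(L^3\cdot CL^2e^{\sqrt L}\cdot L^3)^Z\le e^{2Z\sqrt L}. \tag{5.5}$$

The three factors count the earlier point, the new point and its multiplicity. The sum of $e^{-h(a)}$ over the points of $\mathcal N_n$ of depth at most $2L$ is at most $CL^3$. Hence $\sum_Qe^{1-H(Q)}\le e^{-\sqrt L}$, where $Q$ runs over all possible clusters. We may therefore assume that, for all of them,

$$\|\Pi_Q\xi\|^2\le D(Q)+\Lambda(D(Q),H(Q)-1)\le D(Q)+T(Q)-2. \tag{5.6}$$

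Suppose that a cluster $Q$ of $\hat P$ is farther than $\sqrt L$ from $P_0$. Let $P'$ be the rest of $\hat P$. By (5.3), the cosine of the angle between $V_Q$ and $V_{P'}+V_{P_0}$ is at most $\delta=e^{-\sqrt L/3}$. By partial fractions, $V_{\hat P}=V_{P'}+V_Q$.

Put $U=V_{\hat P}\ominus V_{P'}$. A unit vector of $U$ has the form $v-\Pi_{P'}v$, with $v\in V_Q$ and $\|v\|\le1+\delta$. Therefore

$$\|\Pi_U\xi\|\le\|\Pi_Q\xi\|+3\delta\Xi .$$

Next, $\langle v-\Pi_{P'}v,\theta\rangle=\langle v,r_{P'}\rangle$, and $r_{P'}$ is within $L^{-3}$ of $V_{P'}+V_{P_0}$. It follows that

$$\|\Pi_U\theta\|\le2\delta\|r_{P'}\|+2L^{-3}\le2\delta(\|r_{\hat P}\|+\|\Pi_U\theta\|)+2L^{-3}.$$

Thus $\|\Pi_UX\|\le\|\Pi_Q\xi\|+3L^{-3}$, and (5.6) gives $\|\Pi_UX\|^2<D(Q)+T(Q)$. Deleting $Q$ would then decrease the criterion, which is impossible.

*The remaining models.* Let $\mathcal P^0$ consist of the models all of whose clusters come within $\sqrt L$ of $P_0$. It contains $P_0$ and $\hat P$. The count (5.5) also bounds the number of its members with $Z$ distinct points, since each point can be attached to an earlier point or to $P_0$.

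Put $x_P=3\sqrt L\,[Z(P)+1]$. By a union bound we may assume that, for all $P\in\mathcal P^0$,

$$|\langle r_P,\xi\rangle|\le\|r_P\|\sqrt{2x_P},\qquad \big|\|\Pi_P\xi\|^2-D(P)\big|\le2\sqrt{D(P)x_P}+2x_P.$$

Let $K(P)=\|r_P\|^2+T(P)+L^{3/4}$. Since $T(P)\ge\max\{D(P),L^{3/4}Z(P)\}$, both right-hand sides are at most $CL^{-1/8}K(P)$. Hence, on $\mathcal P^0$,

$$\operatorname{crit}(P)+L^{3/4}=[1+O(L^{-1/8})]K(P),$$

and the loss of $\hat f_P$ is at most $(1+CL^{-1/8})K(P)$. Comparing $\hat P$ with $P_0$ proves the lemma. □

We now turn to approximation. Fix $0<\rho\le1/16$ and a maximal $\rho$-separated set of points $q\in\mathbb D$. The *cell* $\Delta_q$ is the closed disc of radius $2\rho$ about $q$. Put $c_q=\operatorname{cap}(S\cap\Delta_q)$.

**Lemma A.4.** *Let $\operatorname{cap}(S)\le c$.*

(a) *Every component of $S$ has diameter at most $\pi^2c/2$.*

(b) *If $q_1,\ldots,q_k$ are $5\rho$-separated and $0<\kappa_j\le\min(c_{q_j},\kappa)$, then*

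$$\sum_j\kappa_j\le c\,[1+C\kappa\ln(k+1)].$$

*Consequently, $\#\{q:c_q\ge1/s\}\le C_0s+C$ for $s\ge1$.*

(c) *For $f\in A(S,M)$ and any finite multiset $P$,*

$$\operatorname{dist}(f,V_P)\le C\sum_{q:\,c_q>0}\exp\{-h(q)/2-1/c_q\}\max_{\Delta_q}|B_P|. \tag{5.7}$$

**Proof.** (a) Suppose that a component contains $a$ and a point at distance $r$ from $a$. It then carries a measure whose image under $d(a,\cdot)$ is Lebesgue measure on $[0,r]$. By the triangle inequality, the potential of this measure is at most $2\int_0^\infty\ell=\pi^2/2$. Hence $r\le\pi^2c/2$.

(b) Let $\nu$ be the sum of the equilibrium measures of the sets $S\cap\Delta_{q_j}$, rescaled to have masses $\kappa_j$. The $j$th self-energy is $\kappa_j^2/c_{q_j}\le\kappa_j$. Between two different cells of the family, $g\le Ce^{-d(q_i,q_j)}$. The $l$th nearest neighbour of $q_i$ is at distance at least $\ln l-C$. Hence

$$\iint g\,d\nu\,d\nu\le\nu(S)[1+C\kappa\ln(k+1)],$$

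which proves the first inequality. With $\kappa_j=\kappa=1/s$ it yields $k\le2cs+C$. The set of all centres $q$ splits into an absolutely bounded number of $5\rho$-separated subsets, and the count follows.

(c) We use Vitushkin's localization estimate, combined with the fact that analytic capacity does not exceed logarithmic capacity $\operatorname{lcap}$ (Garnett 1972). Let $\chi$ be smooth and supported in a closed disc $\Delta$ of Euclidean radius $r$. Let $\Psi$ be bounded and measurable near $\Delta$, and holomorphic off a compact set $E$. Then

$$\Big|\int\Psi\,d\chi\wedge d\zeta\Big|\le Cr\sup|\nabla\chi|\,\sup_\Delta|\Psi|\;\operatorname{lcap}(E\cap\Delta). \tag{5.8}$$

Take a smooth partition of unity $\{\chi_q\}$ supported in the cells, with hyperbolic gradients at most $C/\rho$. Set $f=0$ on $S$. Stokes' theorem gives

$$\oint_{\mathbb T}fB_P\varphi\,dz=-\sum_{q:\,\Delta_q\cap S\ne\emptyset}\int fB_P\varphi\,d\chi_q\wedge dz.$$

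In the $q$th integral substitute $\zeta=b_q(z)$. The cell becomes a disc in $\{|\zeta|\le\frac12\}$, on which $|\varphi\,dz/d\zeta|\le Ce^{-h(q)/2}$. There the Green and logarithmic kernels differ by a bounded amount, so

$$\operatorname{lcap}(b_q(S\cap\Delta_q))\le Ce^{-1/c_q}.$$

Now (5.8) and (5.2) give (5.7). □

**Lemma A.5.** *Fix $0<\epsilon<\frac12$. Let $S$ have capacity at most $c$ and at most $m$ components. In each of the following cases there is $P\in\mathcal P_n$ that satisfies the stated bound and*

$$\sup_{f\in A(S,M)}\operatorname{dist}(f,V_P)\le L^{-3}n^{-1/2}. \tag{5.9}$$

(a) *If $m\le L$, then $T(P)\le(1+C_0\epsilon)[\psi(c)+2(m-1)]L$.*

(b) *If $m$ is fixed and $S\subset S_\gamma$, then $T(P)\le(1+2\epsilon)(c+\epsilon m)L$.*

(c) *For any $m\le\infty$, $T(P)\le2\bar m(L-2\bar m/c)+C_0\epsilon L^2$.*

**Proof.** Put $L'=(1+\epsilon)L$.

*Parts* (a) *and* (b). We first replace $\mu_S$ by a measure with few atoms. Fix a small $\sigma>0$, and call a component *large* if its diameter is at least $\sqrt\rho$.

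The Beurling–Nevanlinna theorem (Ransford 1995, Section 4.5) states the following. If $v\le1$ is subharmonic in $|\zeta|<r$ and takes a non-positive value on every circle $|\zeta|=s<r$, then $v(\zeta)\le2\sqrt{|\zeta|/r}$. Applied to $1-u_S$, it shows that $u_S\ge1-C\rho^{1/4}$ within $5\rho$ of a large component, with $C$ absolute.

Choose $\rho$ so small that $C\rho^{1/4}\le\sigma$ and $\ell(2\sqrt\rho)\ge\sigma+1/\sigma$. Set

$$g_*=\min\{(g-\sigma)_+,\ \ell(\rho)\}.$$

This is a bounded Lipschitz function of $d$ that vanishes for large $d$.

The mean of $g(\cdot,w)$ over the circle of radius $\rho$ about $z$ is $\min\{g(z,w),\ell(\rho)\}$. Hence, for $z$ within $4\rho$ of a large component,

$$\int g_*(z,w)\,d\mu_S(w)\ge1-\sigma-c\sigma .$$

In each of the other components choose a point $w$ and add the mass $\sigma$ there. For $z$ within $4\rho$ of that component, $\sigma g_*(z,w)\ge1$.

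Now move all the mass to the nearest points of a maximal $\rho'$-separated subset of $\mathcal N_n$. Here $\rho'\le\frac12$ is fixed and so small that the move changes $g_*$ by at most $\sigma$. Finally, divide the measure by $1-(1+2c)\sigma$.

For $\sigma$ small enough in terms of $c$ and $\epsilon$, the resulting measure $\nu$ has mass at most $c+\epsilon m$, and

$$\int g_*(z,w)\,d\nu(w)\ge1\qquad\text{on every cell that meets }S.$$

Its atoms are $\rho'$-separated and lie within distance 1 of $S$. By Lemma A.4(a), there are at most $Cm$ atoms and at most $Cm$ cells that meet $S$.

Let $P$ contain each atom $w$ with multiplicity

$$k_w=\big\lfloor\tfrac12\nu(\{w\})\,[L'-h(w)]_+\big\rfloor .$$

Then $P\in\mathcal P_n$. Only boundedly many atoms have $g_*(z,w)>0$, and for these $|h(w)-h(z)|\le C$. So, on every cell that meets $S$,

$$-\ln|B_P(z)|\ge\sum_wk_w\,g_*(z,w)\ge\tfrac12[L'-h(z)]-C.$$

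The right-hand side of (5.7) is therefore at most $Cm\,n^{-(1+\epsilon)/2}$. This proves (5.9).

Points of $P$ that lie within distance 1 of the same component belong to the same cluster. Thus there are at most $m$ clusters. Let the $j$th cluster have dimension $D_j$, least depth $h_j<L'$ and $\nu$-mass $c_j$. Then $D_j\le c_j(L'-h_j)$.

Since $D(P)\le CmL$ and $Z(P)\le Cm$, Lemma A.2(b) and the Cauchy–Schwarz inequality give

$$T(P)\le\sum_j\tau(D_j,h_j)+CmL^{7/8}.$$

By Lemma A.2(c) and (d),

$$\sum_j\tau(D_j,h_j)\le L'\sum_j\psi(c_j)\le L'\{\psi(c)(1+\epsilon m/c)+2(m-1)\}.$$

As $\psi(c)+2(m-1)\ge2m$, part (a) follows. In case (b) the depths $h_j$ are bounded, so the same sum is at most $(c+\epsilon m)L'+O(\sqrt L)$.

*Part* (c). Choose $\rho$ with $\ln[1/(2\rho)]\ge\epsilon^{-2}$. Call $q$ *significant* if

$$h(q)+2/c_q\le L'.$$

A significant $q$ has $c_q\ge1/L$, so by Lemma A.4(b) there are at most $C_0L$ of them. For each one, put the nearest point of $\mathcal N_n$ into $P$ with multiplicity $\lceil\epsilon^2L\rceil$. Then $P\in\mathcal P_n$, and $|B_P|\le(2\rho)^{\epsilon^2L}\le1/n$ on the significant cells.

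By Lemma A.4(b), the other cells contribute at most

$$CLn^{-(1+\epsilon)/2}+C\sum_{s\ge\lfloor L\rfloor}se^{-s}$$

to (5.7). This proves (5.9).

As before, the number $k$ of clusters is at most $m$, and also $k\le C_0L$. Let $q_j$ be the centre that produced a shallowest point of the $j$th cluster. We have $D(P)\le C_0\epsilon^2L^2$ and $Z(P)\le C_0L$. Hence Lemma A.2(b) gives

$$T(P)\le2\sum_{j=1}^kh(q_j)+C_0\epsilon L^2 .$$

Put $\kappa_j=2/[(1+2\epsilon)L-h(q_j)]$. Significance implies $\kappa_j\le\min\{c_{q_j},2/(\epsilon L)\}$. Lemma A.4(b) then gives $\sum_j\kappa_j\le c+o(1)$. By the Cauchy–Schwarz inequality,

$$\sum_{j=1}^k[(1+2\epsilon)L-h(q_j)]\ge\frac{2k^2}{c+o(1)}.$$

Thus $T(P)\le2k(L-2k/c)+C_0\epsilon L^2$. Over real $k\in[0,m]$, the first term is largest at $k=\bar m$. □

**Proof of Theorem 3.1.** Lemmas A.3 and A.5(b), with $\epsilon\to0$, give the upper bound. The lower bound follows from Lemma A.1, because $S_{1/c}\subset S_\gamma$. □

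The next lemma is the source of the harmonic mean. Fix $\gamma'\in(\gamma/2,\gamma)$, and let $\Gamma=\{|z|=e^{-\gamma'}\}$.

**Lemma A.6.** *Let $S,S'\subset S_\gamma$ have capacity at most $c$, and suppose that $|u_S-u_{S'}|\le\eta\le1$ on $\Gamma$. Then*

$$\operatorname{cap}(S\cup S')\le\bar c:=\frac{2c}{1+c\gamma'}+C_0\eta .$$

**Proof.** Put $c_1=\operatorname{cap}(S)$, $u_0=u_{S_{\gamma'}}$, $v_+=\max(u_S,u_{S'})$ and $v_-=\min(u_S,u_{S'})$.

Since $u_0=1$ on $S_\gamma$, we have $[u_S,u_0]=c_1$ and $[u_{S'},u_0]=\operatorname{cap}(S')$. On the other hand, $[v,u_0]$ is $1/\gamma'$ times the mean of $v$ over $\Gamma$. Hence $\operatorname{cap}(S')$ and $[v_\pm,u_0]$ all differ from $c_1$ by at most $\eta/\gamma'$.

The Cauchy–Schwarz inequality gives $[v_-,v_-]\ge\gamma'[v_-,u_0]^2$. Therefore

$$[v_+,v_+]=c_1+\operatorname{cap}(S')-[v_-,v_-]\le2c_1-\gamma'c_1^2+C_0\eta .$$

The function $sv_++(1-s)u_0$ equals 1 quasi-everywhere on $S\cup S'$. So, for $0\le s\le1$,

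$$\operatorname{cap}(S\cup S')\le s^2(2c_1-\gamma'c_1^2)+2s(1-s)c_1+(1-s)^2/\gamma'+C_0\eta .$$

At $s=1/(1+c_1\gamma')$ the right-hand side is $2c_1/(1+c_1\gamma')+C_0\eta$, which increases with $c_1$. □

**Proof of Theorem 3.2.** *Upper bound.* Fix $0<\eta\le1$. The restrictions $u_S|_\Gamma$, for $S\subset S_\gamma$, form a bounded equicontinuous family. We use this twice.

First, the sets $S\subset S_\gamma$ of capacity at most $c$ fall into finitely many *types*, within each of which the potentials differ by at most $\eta$ on $\Gamma$. Let $\mathcal F_i$ be the union of $A(S,M)$ over the $i$th type.

Second, there are finitely many finitely supported measures $\nu_j$, of mass at most $\bar c+3\eta/\gamma'$, with the following property. For each $S''\subset S_\gamma$ of capacity at most $\bar c$, some $\nu_j$ has potential at least $u_{S''}+\eta$ on $\Gamma$. To obtain them, take an $\eta$-net of these potentials, discretize the corresponding equilibrium measures, and add the mass $3\eta/\gamma'$ at the origin.

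Let $P_j$ have multiplicities $\lceil L\nu_j(\{w\})/2\rceil$. By adding points, we may assume that all $V_{P_j}$ have the same dimension $D\le(\bar c+3\eta/\gamma')L+C$.

With an independent Brownian motion $W'$, form

$$Y^{(1)}=Y_n+\sqrt{(L-1)/n}\;W',\qquad Y^{(2)}=Y_n-W'/\sqrt{(L-1)n}.$$

These are independent observations of $f$, with noise variances $L/n$ and $[1+o(1)]/n$. The randomization can be removed at the end by Jensen's inequality.

From $Y^{(1)}$ compute the trigonometric projection estimator of degree $\lceil L/\gamma\rceil$. With probability at least $1-n^{-2}$, its uniform error is at most $CL^{5/2}n^{-1/2}$. For each $i$, choose $\tilde f_i$ from a countable dense subset of $\mathcal F_i$ so that its uniform distance to this estimator is within $n^{-1/2}$ of the infimum.

Suppose that $f\in\mathcal F_i$ and that the above event occurs. By Lemma A.6, $f-\tilde f_i\in A(S'',2M)$ for some $S''\subset S_\gamma$ of capacity at most $\bar c$. Also $|f-\tilde f_i|\le L^3n^{-1/2}$ on $\mathbb T$. The two-constants theorem gives

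$$|f-\tilde f_i|\le CL^3n^{-(1-u_{S''})/2}\qquad\text{on }\Gamma .$$

For a suitable $j$, we have $|B_{P_j}|\le n^{-(u_{S''}+\eta)/2}$ on $\Gamma$. Moving the contour in (5.2) to $\Gamma$ yields

$$\operatorname{dist}(f,\ \tilde f_i+V_{P_j})\le CL^3n^{-(1+\eta)/2}. \tag{5.10}$$

Outside the event, this distance is at most $2M$.

Finally, apply least squares to $Y^{(2)}$ over the union of the affine spaces $\tilde f_i+V_{P_j}$. Their number does not depend on $n$. Work in units of the noise level, and let $r_l$ and $\Pi_l$ be the residual and the linear projection for the $l$th space. As in (5.4), the selected space minimizes

$$\|r_l\|^2+2\langle r_l,\xi\rangle-\|\Pi_l\xi\|^2 .$$

The loss is therefore at most

$$D+C\Big\{\min_l\|r_l\|^2+\max_l\frac{\langle r_l,\xi\rangle^2}{\|r_l\|^2}+\max_l\big|\|\Pi_l\xi\|^2-D\big|\Big\}.$$

By independence and (5.10), its expectation is at most $D+C\sqrt D$. Letting $n\to\infty$, then $\eta\to0$, then $\gamma'\to\gamma$ gives the upper bound in (3.3).

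*Lower bound.* We show that the class almost contains a cosine of frequency $k$ plus any small trigonometric polynomial of degree $2k$. Fix $0<\epsilon<1$ and set

$$k=\Big\lfloor\frac{(1-\epsilon)L}{2(\gamma+1/c)}\Big\rfloor,\qquad s_n=\tfrac12e^{-k/c},\qquad a_n=Ms_n/4 .$$

For $x\in[-L,L]^{4k}$, let $g_x$ be the trigonometric polynomial of degree at most $2k$ with mean zero and Fourier coefficients $n^{-1/2}x$. Write

$$g_x=2\operatorname{Re}(p_1z^{-k}+p_2z^{-2k}),$$

where $p_1$ and $p_2$ are polynomials of degree less than $k$. On $\overline{\mathbb D}$,

$$|p_i|\le CL^2n^{-1/2},\qquad |p_i|/a_n\le CL^2n^{-\epsilon/2}e^{-k\gamma}. \tag{5.11}$$

Define

$$U=z^k-p_2/a_n,\qquad \phi=(a_n+p_1)/U,\qquad S=\{z\in\overline{\mathbb D}:|U(z)|\le s_n\},$$

and put $f_x=2\operatorname{Re}\phi$ on $\mathbb T$.

For $e^{-\gamma}\le|z|\le1$, (5.11) gives $|U|\ge\frac12e^{-k\gamma}>s_n$. Thus $S\subset S_\gamma$, and by Rouché's theorem all $k$ zeros of $U$ lie in $S$.

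We have $|\phi|\le2a_n/s_n=M/2$ on $\overline{\mathbb D}\setminus S$. By the maximum principle the same bound holds outside $\mathbb D$. The extension $\phi(z)+\overline{\phi(1/\bar z)}$ shows that $f_x\in A(S,M)$.

Let $P$ be the multiset of zeros of $U$. The maximum principle gives $|B_P|\le2|U|$ in $\mathbb D$. Hence $\sum_{a\in P}g(\cdot,a)\ge k/c$ on $S$. Integrating against $\mu_S$, we get

$$\operatorname{cap}(S)\,k/c\le\sum_{a\in P}u_S(a)\le k.$$

Therefore $f_x\in\mathcal F_\gamma(c,\infty)$.

With $y=p_2/(a_nz^k)$ we have the identity

$$\phi=a_nz^{-k}+p_1z^{-k}+p_2z^{-2k}+z^{-k}\,\frac{p_1y+a_ny^2}{1-y}.$$

By (5.11), $f_x$ is within $n^{-1/2-\epsilon/3}$ of $f_x^0=2a_n\cos(2\pi kt)+g_x$. So the laws of the data under $f_x$ and $f_x^0$ are within $n^{-\epsilon/3}$ in total variation.

Project any estimator on the convex set $\{f_x^0\}$. This does not increase its distance to $f_x^0$, and it makes the squared distance at most $CL^3/n$. The minimax risk over $\{f_x\}$ is therefore at least that over $\{f_x^0\}$ minus $o(1/n)$. By the cube bound, the latter risk is at least $4k\,n^{-1}[1+o(1)]$. Letting $\epsilon\to0$ proves Theorem 3.2. □

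The lower bound in Theorem 4.1 rests on the following fact about a single hidden block.

**Lemma A.7.** *Let $y_l=x_l+\xi_l$, $l=1,\ldots,N$, where the $\xi_l$ are independent standard normal vectors in $\mathbb R^D$. Suppose that $\ln(N)/L\to\alpha>0$. Suppose also that either $D/L\to\delta\in(0,\infty)$, or $D=2$ and $\delta=0$. Then there is a prior under which only one $x_l$ is non-zero, its norm is at most $L^2$, and the Bayes risk is at least $[\tau(\delta,\alpha)+o(1)]L$.*

**Proof.** The cube bound in the first block gives $[\delta+o(1)]L$. It remains to obtain $[s+o(1)]L$ for each $0<s<\Lambda(\delta,\alpha)$.

Choose the active index uniformly, and choose its vector uniformly on the sphere of squared radius $sL$. Let $\hat x$ be the posterior mean, and let $\pi$ be the posterior probability of the active index. Then

$$\mathrm E\|\hat x-x\|^2=sL-\mathrm E\langle x,\hat x\rangle\ge sL(1-\mathrm E\pi).$$

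The posterior probability of an index $l$ increases with $\|y_l\|$. For the active index, $\|y_l\|^2/L\to\delta+s$ in probability.

Take $s'\in(s,\Lambda(\delta,\alpha))$. Stirling's formula gives

$$\ln\mathrm P\{\chi_D^2>(\delta+s')L\}=-\tfrac12[s'-\delta\ln(1+s'/\delta)]L+o(L),$$

where the logarithmic term is absent if $\delta=0$. By Lemma A.2(a) and $\Lambda(0,\alpha)=2\alpha$, the bracket is less than $2\alpha$. So the number of inactive blocks whose norm exceeds that of the active block tends to infinity in probability. Hence $\mathrm E\pi\to0$. □

**Proof of Theorem 4.1.** To prove uniformity, it suffices to consider sequences $m=m(n)$ with $m/L\to\mu\in[0,\infty]$. Put $\bar\mu=\min(\mu,c/4)$. We must show that $nR_n(\mathcal F(c,m))$ is equivalent to

$$[\psi(c)+2(m-1)]L\quad\text{if }\mu=0,\qquad 2\bar\mu(1-2\bar\mu/c)L^2\quad\text{if }\mu>0.$$

The upper bounds for $\hat f_n$ follow from Lemma A.3 together with parts (a) and (c) of Lemma A.5, respectively. We prove the lower bounds. Fix a small $\epsilon>0$.

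*Admissible signals.* For $a\in\mathbb D$, $1\le k\le CL$ and $x\in\mathbb C^k$ with $\|x\|\le L^2$, consider the block signal

$$\sqrt{2/n}\,\operatorname{Re}\Big(z\sum_{j<k}x_je_ab_a^j\Big).$$

The disc $S=\{|b_a|\le e^{-1/\kappa}\}$ has capacity $\kappa$. We have $ze_a=(b_a+a)/\sqrt{1-|a|^2}$, and $|b_a|\le e^{1/\kappa}$ off $S\cup S^*$. Thus the continuation of the block signal is bounded there by $CL^{5/2}n^{-\epsilon/2}$, provided that

$$h(a)+2k/\kappa\le(1-\epsilon)L. \tag{5.12}$$

Capacity is subadditive. So a sum of at most $\min(m,CL)$ block signals satisfying (5.12) belongs to $\mathcal F(c,m)$ whenever the numbers $\kappa$ add up to at most $c$.

*Reduction to orthogonal blocks.* Fix $\alpha,\beta\in(0,1)$ and form two groups of points.

- The first consists of $\lfloor e^{\alpha L-\sqrt L}\rfloor$ points of depth $\alpha L$, with equally spaced arguments in $[0,\pi/2]$. Each carries the functions $e_ab_a^j$, $j<k$.
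- The second consists of $\lfloor e^{\beta L-\sqrt L}\rfloor$ points of depth $\beta L$, with equally spaced arguments in $[\pi,3\pi/2]$. Each carries the single function $e_a$.

Functions attached to the same point are orthonormal. By (5.1) and (5.3), inner products for points $i$ steps apart in one group are at most $CLe^{-\sqrt L}/i$. The corresponding row sums of the Gram matrix tend to zero. Inner products between the groups are at most $CLe^{-(\alpha+\beta)L/2}$, so that part of the matrix has Hilbert–Schmidt norm tending to zero. Hence the Gram matrix is $I+o(1)$ in operator norm.

After multiplication by a factor $1-o(1)$, the map from the coefficients $x$ to $\sqrt nf$ is a contraction whose least singular value tends to 1. Because it is a contraction, the observation (2.1) can be simulated from $x+\xi$ by adding independent Gaussian noise. Because of the bound on the least singular value, every estimator of $\sqrt nf$ yields an estimator of $x$ with at most $1+o(1)$ times its loss. We may therefore compute lower bounds in the orthogonal model.

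Within the second group, choose $\lfloor L^2\rfloor$ disjoint subgroups of equal size $n^{\beta+o(1)}$. We place independent priors from Lemma A.7 on the first group and on some of these subgroups. Their Bayes risks add.

*The case $\mu=0$.* Take $\alpha<1-\epsilon$. In the first group use

$$\kappa=(1-\epsilon)c,\qquad k=\lfloor\kappa(1-\epsilon-\alpha)L/2\rfloor.$$

Use $m-1$ subgroups with $\beta=1-2\epsilon$ and $\kappa=2/(\epsilon L)$. Then (5.12) holds, and the total capacity is at most $(1-\epsilon)c+o(1)$. Thus

$$nR_n(\mathcal F(c,m))\ge[1+o(1)]\big\{\tau\big((1-\epsilon)c(1-\epsilon-\alpha),\,\alpha\big)+2(1-2\epsilon)(m-1)\big\}L .$$

Let $\epsilon\to0$ and maximize over $\alpha$ by Lemma A.2(c).

*The case $\mu>0$.* Omit the first group. Use $\lfloor(1-\epsilon)\bar\mu L\rfloor\le m$ subgroups, with

$$\kappa=\frac{c}{\bar\mu L},\qquad \beta=1-\epsilon-\frac{2\bar\mu}{c}.$$

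Again (5.12) holds, and the total capacity is at most $c$. Hence

$$nR_n(\mathcal F(c,m))\ge[1+o(1)]\,2(1-\epsilon)\bar\mu\,(1-\epsilon-2\bar\mu/c)L^2 .$$

Letting $\epsilon\to0$ proves Theorem 4.1. □
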